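\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\let\labelindent\relax
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lb}{\underline{f}}
\DeclareMathOperator{\env}{env}

\title{\LARGE \bf An Optimal Accelerated Bundle Method\\ When Only Some Cuts Are Tight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accelerated proximal bundle method (APBM) converges at rate $O(1/k^2)$ on smooth convex problems with any convex lower model, as long as the model is tight at the query point in every iteration. We determine what can be achieved when all $T$ models are valid lower bounds but only $M$ of them are tight, at hidden iterations chosen by an adversary. We propose a bundle method with momentum, long steps and a rollback test. Given $T$, $M$, the smoothness constant $L$, a bound $R$ on the distance to a solution, and the optimal value, its error is $O(LR^2\min\{T/M^3,1/M\})$. We prove that in high dimension no deterministic or randomized method improves this order. The optimal value is not needed if $M\ge 30\sqrt{T}\ln(2T)$. Hence the $O(1/T^2)$ rate survives every fixed fraction $\rho>0$ of tight models, and its best possible factor is of order $\rho^{-3}$. For $M\le\sqrt T$, the best deterministic method that is not given the optimal value is worse by a factor of order $\log M$.
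\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{problem}
    \underset{x\in\R^n}{\operatorname{minimize}}~~f(x),
\end{equation}
where $f$ is convex and $L$-smooth and has a minimizer within distance $R$ of a given point $x^0$.

Bundle methods \cite{lemarechal} solve \eqref{problem} by collecting affine lower bounds on $f$, called cuts. Several of them attain the optimal $O(1/k^2)$ rate of Nesterov's method \cite{nesterov83,beck}, using level sets \cite{lan} or inner loops \cite{liao,fersztand,lin}. Zheng, Yin, Yang and Wu \cite{zheng} obtain this rate with a single loop, in their accelerated proximal bundle method (APBM). Their analysis asks only two things of a convex model. It must be \emph{valid}, that is, lie below $f$. It must also be \emph{tight}, that is, touch $f$ at the current query point. They further observe numerically that the bundle makes momentum more robust and admits step-sizes above $1/L$.

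Validity and tightness are very different requirements. In Lagrangian relaxation and Benders decomposition, every feasible solution of the appropriate subproblem gives a valid cut, but only an optimal one gives a tight cut \cite{zakeri}. A solver that is stopped early may not know which kind it has found. Likewise, a stale cut stays valid but is generally no longer tight. It is therefore natural to ask how much tightness acceleration needs.

Existing theory for inexact oracles controls the error of \emph{every} call. Such errors accumulate in accelerated methods \cite{devolder}. Inexact bundle methods assume that they are bounded or can be reduced on demand \cite{kiwiel,oliveira}. The closest setting to ours is that of \cite{malick}, where cuts of uncontrolled quality supplement a controlled oracle. There, however, the method knows which cuts are the controlled ones. Arbitrarily corrupted answers are studied in \cite{vanerven,paesleme}, which give regret bounds rather than accelerated rates. Under arbitrary corruption nothing can be guaranteed once half of the answers are false, because the oracle may split its answers between two functions.

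In this article, all $T$ answers are valid and at least $M$ are tight. The others may be arbitrarily loose, and the method is not told which are which. If the tight answers were labeled, one could discard the rest and obtain the optimal error $\Theta(LR^2/M^2)$ \cite{nemirovski,nesterov18}. We show that the price of the missing labels is a factor of order $\min\{T/M,M\}$. To our knowledge, this complexity was not known. Our contributions are the following.
\begin{enumerate}[label=\arabic*)]
\item We propose an accelerated bundle method with rollback, which takes $L,R,T,M$ as input. Its error is $O(LR^2\min\{T/M^3,1/M\})$ if the optimal value is given, and also without it if $M\ge30\sqrt T\ln(2T)$. In the accelerated regime its step-size is of order $T/(ML)$, so the long steps that a bundle permits lead to an optimal guarantee.
\item We prove a matching lower bound in high dimension. It holds for randomized methods that are given the optimal value.
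\item For $M\le\sqrt T$, we show that the minimax error of deterministic methods that are not given the optimal value is $\Theta(LR^2\ln(2M)/M)$.
\end{enumerate}

Section~\ref{sec:alg} presents the oracle and the method, and Section~\ref{sec:conv} gives its guarantee. Section~\ref{sec:lower} states the lower bounds, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\textbf{Notations and definitions.} The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The \emph{tangent} of a differentiable $f$ at $y$ is $x\mapsto f(y)+\langle\nabla f(y),x-y\rangle$. We write $f^\star=\min f$ and $X=\{x:\|x-x^0\|\le R\}$. The symbols $O(\cdot)$ and $\Theta(\cdot)$ hide only universal constants.

\section{Algorithm}\label{sec:alg}
We first describe the oracle, then develop the method, and finally discuss its subproblems.

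\subsection{The oracle}
A method makes $T$ calls and then returns a point $\hat x$. At call $k$ it chooses $y^k\in\R^n$ and receives a model $\varphi^k:\R^n\to\R$, for example a single cut. The function $f$ is fixed in advance. The oracle knows $f$ and may choose $\varphi^k$ after seeing $y^1,\dots,y^k$.

\begin{assumption}\label{asm:oracle}
For given $1\le M\le T$ and $\delta\ge0$:
\begin{enumerate}[label=(\alph*)]
\item every $\varphi^k$ is convex;
\item every $\varphi^k$ satisfies $\varphi^k\le f$ on $\R^n$;
\item at least $M$ calls are \emph{$\delta$-tight}, meaning that
\begin{equation}\label{eq:tight}
f(x)\le\varphi^k(x)+\delta+\tfrac L2\|x-y^k\|^2\quad\forall x\in\R^n.
\end{equation}
\end{enumerate}
\end{assumption}

Inequality \eqref{eq:tight} is the upper bound in the inexact oracle of \cite{devolder}. Our main case is $\delta=0$, where we simply say \emph{tight}. The tolerance $\delta$ serves to show that the method does not rely on exact equalities. The next lemma relates \eqref{eq:tight} to the error at the query point.

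\begin{lemma}\label{lem:tight}
Let $f$ be convex and $L$-smooth, let $\varphi\le f$ be convex, and put $\zeta=f(y)-\varphi(y)$. Then, for all $x\in\R^n$,
\[f(x)\le\varphi(x)+\big(\sqrt\zeta+\sqrt{L/2}\,\|x-y\|\big)^2.\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:lem}.\end{proof}

Thus a call is tight exactly when $\varphi^k(y^k)=f(y^k)$. An error $\zeta$ gives \eqref{eq:tight} with $\delta=2\zeta$ and $2L$ in place of $L$. For $\delta=0$ and $M=T$, Assumption~\ref{asm:oracle} is equivalent to the model assumption of \cite{zheng}.

\subsection{Algorithm development}
Two informal observations guide the design.

\textbf{Confirmation and rollback.} A low reported value may only mean that the cut is loose. We therefore query a promising point $r$ times before building on it, and remove it if a later cut contradicts it. A removed point has absorbed $r$ loose answers, so there are at most $T/r$ such removals. Each may waste the one tight answer that revealed the mistake, which calls for $r\approx T/M$. A point that is kept may absorb $r$ tight answers, so only about $M/r$ steps can be counted on. With step-size $1/L$, this accounting gives the error $LR^2r^2/M^2\approx LR^2T^2/M^4$.

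\textbf{Long steps.} A high reported value needs no confirmation, because every cut is valid. Null steps, which reject a trial point and refine the model, are therefore cheap. A step of size $r/L$ needs about $r$ null steps, which is what its confirmation costs anyway. Lengthening the step thus gains a factor $r$. The difficulty is that tight null steps may be taken from a point that is later removed, and their progress must not be lost. We arrange this by fixing the proximal center and never rolling back the model.

The method uses the Polyak cutting-plane model of \cite{zheng} with full memory. Let $\ell_f\in[-\infty,f^\star]$ be a known lower bound, and set $\hat f^0\equiv\ell_f$ and
\begin{equation}\label{eq:model}
\hat f^k=\max\{\hat f^{k-1},\varphi^k\},\qquad\lb^k=\min_{x\in X}\hat f^k(x).
\end{equation}
The method also keeps a stack of points $x_1,\dots,x_j$ of height at most $J$. For integers $r,J\ge1$ and each height $j\ge1$, let $s(j)=\lfloor\log_2j\rfloor+1$ and
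\begin{equation}\label{eq:param}
\theta_j=\frac3{j+2},\quad\Delta_j=\frac{108LR^2}{r\,j(j+1)},\quad\mu_j=\frac{36L}{r\,4^{s(j)}}.
\end{equation}
A new point at height $j$ is obtained by a proximal bundle step followed by a momentum step:
\begin{align}
z&=\arg\min_{x\in X}~\hat f^{k-1}(x)+\frac{\mu_j}2\|x-x^0\|^2,\label{eq:z}\\
x_j&=(1-\theta_j)x_{j-1}+\theta_jz.\label{eq:x}
\end{align}
If $k=1$ and $\ell_f=-\infty$, we take $z=x^0$. The point $x_j$ \emph{passes} at iteration $k$ if
\begin{equation}\label{eq:test}
\hat f^k(x_j)-\lb^k\le\Delta_j+k\delta.
\end{equation}
Algorithm~\ref{alg} combines these steps and makes one oracle call per iteration.

\begin{algorithm}[t]
\caption{APBM with Rollback}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialization:} $\hat f^0\equiv\ell_f$, $x_0=x^0$, $j=0$, $t=0$.
\For{$k=1,\dots,T$}
  \If{$t=0$}
    \State $j\gets j+1$; push $x_j$ given by \eqref{eq:z}--\eqref{eq:x}.
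  \EndIf
  \State Query $y^k=x_j$; update \eqref{eq:model}; $t\gets t+1$.
  \If{$t=r$ and $j<J$}
    \State $t\gets0$. \Comment{$x_j$ is confirmed}
  \EndIf
  \While{$j\ge1$ and $x_j$ fails \eqref{eq:test}}
    \State $j\gets j-1$; $t\gets0$. \Comment{remove the top point}
  \EndWhile
\EndFor
\State \textbf{Output:} $\hat x=x_j$.
\end{algorithmic}
\end{algorithm}

\begin{rem}
Expressed in the variable $x_j$, the proximal term in \eqref{eq:z} corresponds to the step-size $\theta_j^2/\mu_j$, which lies in $[r/(9L),\,r/L]$. The coupling \eqref{eq:z}--\eqref{eq:x} follows \cite{nesterov05,lan}, and null steps are classical \cite{lemarechal}. Repetition and backtracking come from the theory of search with errors \cite{rivest,feige}. What is new is the balance between confirmations and null steps, and the proof that it is optimal.
\end{rem}

\subsection{Solving the subproblems}
Each iteration computes $\lb^k$ and solves \eqref{eq:z} at most once. Suppose the answers are affine. Then both problems are convex programs with at most $k+1$ linear constraints and one ball constraint. Each has a solution in $x^0$ plus the span of the slopes received, so after forming their Gram matrix its size does not depend on $n$.

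\section{Convergence Analysis}\label{sec:conv}
We work under the following standard assumption.

\begin{assumption}\label{asm:prob}
The function $f$ is convex and $L$-smooth, and it has a minimizer $x^\star\in X$.
\end{assumption}

The first theorem says how many tight calls suffice to reach height $J$ with a point that is truly accurate.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{asm:oracle}--\ref{asm:prob} hold. Suppose that $(T+1)\delta\le\Delta_J$ and
\begin{equation}\label{eq:cond}
M\ge74rJ+\kappa_1\frac Tr+3\kappa_2\,r\log_2(2J)\ln(rJ^2).
\end{equation}
Here $\kappa_1=0$ if $J=1$, $\kappa_2=0$ if $\ell_f=f^\star$, and each equals $1$ otherwise. Then the output of Algorithm~\ref{alg} satisfies
\[f(\hat x)-f^\star\le\frac{108LR^2}{rJ(J+1)}+(T+1)\delta.\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

Choosing $r$ and $J$ from $T$ and $M$ gives explicit rates. When $M$ is below a universal constant, we return $x^0$ instead of running the method.

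\begin{cor}\label{cor:rates}
Let Assumptions~\ref{asm:oracle}--\ref{asm:prob} hold with $\delta=0$. With suitable $r$ and $J$, the error $f(\hat x)-f^\star$ is
\begin{enumerate}[label=(\alph*)]
\item $O\big(LR^2\min\{T/M^3,1/M\}\big)$ if $\ell_f=f^\star$;
\item $O(LR^2T/M^3)$ for any $\ell_f$, if $M\ge30\sqrt T\ln(2T)$;
\item $O\big(LR^2\ln(2M)/M\big)$ for any $\ell_f$ and any $T\ge M$.
\end{enumerate}
\end{cor}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

If a fixed fraction $\rho>0$ of the calls is tight, part (b) gives the error $O(LR^2/(\rho^3T^2))$ for all large $T$. No majority of good answers is required. The bound in part (c) does not deteriorate however many loose answers are added.

\section{Lower Bounds}\label{sec:lower}
The following bounds apply to methods that may query and return any point of $\R^n$ and that know $L,R,T,M$. Both use only affine answers.

\begin{theorem}\label{thm:lower}
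There are universal constants $c,C>0$ with the following property. Let $1\le M\le T$ and $n\ge CM^3\ln(2M)$. For every deterministic or randomized method, even one that is given $f^\star$, there are a function and an oracle satisfying Assumptions~\ref{asm:oracle}--\ref{asm:prob} with $\delta=0$ such that
\[f(\hat x)-f^\star\ge c\,LR^2\min\Big\{\frac T{M^3},\frac1M\Big\}\]
with probability at least $1/2$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The proof confronts the method with a dilemma. If it advances quickly, the oracle spends tight answers on points where the function value has not decreased. If it waits, the answers it receives while waiting are occasionally all tight, and many are spent at once. We use the chain structure of \cite{nemirovski,nesterov18}, the local smoothing of \cite{guzman} and the random rotations of \cite{woodworth}. The new ingredient is a chain whose level drops only at rare, random links.

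The logarithm in Corollary~\ref{cor:rates}(c) is also unavoidable for deterministic methods.

\begin{theorem}\label{thm:log}
There is a universal constant $c>0$ with the following property. Let $T\ge M^2$ and $n\ge M^2+2M+2$. For every deterministic method that is not given $f^\star$, there are a function and an oracle satisfying Assumptions~\ref{asm:oracle}--\ref{asm:prob} with $\delta=0$ such that
\[f(\hat x)-f^\star\ge c\,LR^2\,\frac{\ln(2M)}M.\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:log}.\end{proof}

Table~\ref{tab} combines Corollary~\ref{cor:rates} with Theorems~\ref{thm:lower}--\ref{thm:log}. In its last row, the exact Polyak bound $\ell_f=f^\star$ changes the order of the deterministic complexity.

\begin{table}[h]
\centering
\caption{Minimax error in high dimension, divided by $LR^2$}\label{tab}
\begin{tabular}{lcc}
\toprule
Tight calls & $f^\star$ given & $f^\star$ not given\\
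\midrule
$M\ge30\sqrt T\ln(2T)$ & $\Theta(T/M^3)$ & $\Theta(T/M^3)$\\
intermediate & $\Theta(T/M^3)$ & open$^{\dagger}$\\
$M\le\sqrt T$ & $\Theta(1/M)$ & $\Theta(\ln(2M)/M)^{\ddagger}$\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize $^\dagger$Between the orders $T/M^3$ and $\ln(2M)/M$.\\ $^\ddagger$For deterministic methods. The other $\Theta$ entries hold for both deterministic and randomized methods.}
\end{table}

\section{Conclusion}\label{sec:concl}
Acceleration does not require a tight model at every iteration. With $M$ tight answers hidden among $T$ valid ones, the minimax error in high dimension is $\Theta(LR^2T/M^3)$ for $M\ge30\sqrt T\ln(2T)$. A bundle method with long steps and rollback attains it. If $f^\star$ is given, the order is determined for all $M$ and $T$. Our guarantees concern oracle calls: the method stores every cut, needs $L$, $R$ and a lower bound on the number of tight calls, and has large constants that we did not optimize. Limited memory, larger tolerances $\delta$, and the intermediate range in Table~\ref{tab} remain open.

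\begin{appendix}

\subsection{Proof of Lemma~\ref{lem:tight}}\label{app:lem}
Take $g\in\partial\varphi(y)$ and let $q(x)=f(x)-\varphi(y)-\langle g,x-y\rangle$. Then $q\ge f-\varphi\ge0$, $q$ is $L$-smooth, and $q(y)=\zeta$. Evaluating $q$ at $y-\nabla q(y)/L$ shows that $\|\nabla q(y)\|^2\le2L\zeta$. Hence
\[q(x)\le\zeta+\sqrt{2L\zeta}\,\|x-y\|+\tfrac L2\|x-y\|^2,\]
and the right-hand side is the stated square. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
In this proof, ``tight'' means $\delta$-tight. All stack points lie in $X$. Both $\hat f^k$ and $\lb^k$ are nondecreasing in $k$, with $\hat f^k\le f$ and $\lb^k\le f^\star$. For $s=s(j)$, put
\[d_s=3\mu_jR^2=108LR^2/(r4^s).\]
Since $2^{s-1}\le j<2^s$, the definitions \eqref{eq:param} give
\begin{gather}
d_s\le\Delta_j\le4d_s,\qquad\theta_j\le6\cdot2^{-s},\label{eq:p1}\\
(1-\theta_j)\Delta_{j-1}=(1-\theta_j/3)\Delta_j\quad(j\ge2).\label{eq:p2}
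\end{gather}
The \emph{episode} of a point is the run of calls from the iteration in which it is pushed until just before the next push, or until the end. Episodes are disjoint. An episode at a height below $J$ has at most $r$ calls. A point $x_j$, $j\ge1$, with another point above it has had an episode of exactly $r$ calls.

\emph{Step 1: safe points.} Call a point $x$ \emph{safe for height $j$ at iteration $k$} if
\begin{equation}\label{eq:safe}
f(x)\le\lb^k+\Delta_j+(k+1)\delta.
\end{equation}
Such a point, placed at height $j$, passes \eqref{eq:test} at every later iteration. It is thus never removed after iteration $k$, and neither is any point below it. If call $k$ is tight and the queried point passes, then \eqref{eq:tight} at $x=y^k$ shows that this point is safe.

Suppose some tight call passes at height $J$. That point remains on top and is the output, and \eqref{eq:safe} with $\lb^k\le f^\star$ proves the theorem. It therefore suffices to show that the number of all other tight calls is less than the right-hand side of \eqref{eq:cond}.

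\emph{Step 2: classification.} Each other tight call is of one of three types.
\begin{enumerate}[label=(\roman*)]
\item The queried point passes at a height below $J$. By Step 1, at most one point per height receives such calls. There are at most $r(J-1)$ of them.
\item At least two points are removed. The second had an episode of $r$ calls, and a point is removed only once. There are at most $\kappa_1T/r$ such calls.
\item Exactly one point is removed. We call this a null step.
\end{enumerate}

\emph{Step 3: one null step.} Consider a tight null step at iteration $k$ and height $j$, and let $s=s(j)$. Suppose its episode began at iteration $k_0$, with solution $z$ of \eqref{eq:z}. Let $z^+$ solve \eqref{eq:z} with the model $\hat f^k$ and the same $\mu_j$, and put
\[x^+=(1-\theta_j)x_{j-1}+\theta_jz^+,\quad Q=\tfrac L2\theta_j^2\|z^+-z\|^2.\]
If $k<T$, then $x^+$ is the next point pushed, at height $j$. By \eqref{eq:tight}, $f(x^+)\le\hat f^k(x^+)+\delta+Q$.

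Comparing $z^+$ with a minimizer of $\hat f^k$ over $X$ gives $\hat f^k(z^+)-\lb^k\le\mu_jR^2/2\le\Delta_j/6$. If $j\ge2$, then $x_{j-1}$ passes at iteration $k$, and if $j=1$, then $\theta_j=1$. In both cases, convexity of $\hat f^k$ and \eqref{eq:p2} yield
\begin{equation}\label{eq:null}
f(x^+)\le\lb^k+\Delta_j+(k+1)\delta-\theta_j\Delta_j/6+Q.
\end{equation}
If $Q\le\theta_j\Delta_j/6$, then $x^+$ is safe, and no later null step occurs at height $j$. At most $J$ tight null steps are of this kind.

Call the remaining tight null steps \emph{large}. To measure their progress, define for each scale $s=s(j)$
\begin{align*}
\psi_s^k&=\min_{x\in X}~\hat f^k(x)+\tfrac{\mu_j}2\|x-x^0\|^2,\\
e_s^k&=f^\star+d_s/6-\psi_s^k.
\end{align*}
These depend on $j$ only through $s$. The sequence $e_s^k$ is nonincreasing in $k$, whatever happens to the stack. Taking $x=x^\star$ shows that $e_s^k\ge0$.

Now use $f(x^+)\ge f^\star$, $\lb^k\le\psi_s^k$ and $(k+1)\delta\le\Delta_J\le\Delta_j$ in \eqref{eq:null}. Together with \eqref{eq:p1}, this shows that a large null step satisfies
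\begin{equation}\label{eq:Q}
Q\ge\max\{\theta_j\Delta_j/6,\ e_s^k-9d_s\}.
\end{equation}
If $k_0\ge2$, then $\hat f^k\ge\hat f^{k_0-1}$ and strong convexity give
\[\psi_s^k-\psi_s^{k_0-1}\ge\frac{\mu_j}2\|z^+-z\|^2=\frac{\mu_jQ}{L\theta_j^2}.\]
By \eqref{eq:p1}, we have $\mu_j/(L\theta_j^2)\ge1/r$ and $\mu_j\Delta_j/(6L\theta_j)\ge d_s/(r2^s)$. Let $k'<k$ be consecutive large null steps of scale $s$. They lie in different episodes, so $k'\le k_0-1$. Hence \eqref{eq:Q} implies
\begin{equation}\label{eq:drop}
e_s^{k'}-e_s^k\ge\frac1r\max\{2^{-s}d_s,\ e_s^k-9d_s\}.
\end{equation}

\emph{Step 4: counting large null steps.} Fix $s$. By the first term in \eqref{eq:drop}, at most $18r2^s$ of them have $e_s^k<18d_s$.

Consider those with $e_s^k\ge18d_s$. If $\ell_f=f^\star$ there are none, since then $e_s^k\le d_s/6$. In general, after a tight call, \eqref{eq:tight} gives $\lb^k\ge f^\star-\delta-2LR^2$. Since $\delta\le\Delta_J/2\le2d_s$, we get $e_s^k\le2LR^2+3d_s$. Combined with $e_s^k\ge18d_s$, this gives $e_s^k\le2.4LR^2$. As $4^s\le4J^2$, it follows that
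\[1\le e_s^k/(18d_s)\le rJ^2/200.\]
By the second term in \eqref{eq:drop}, consecutive such values decrease by a factor of at least $1+1/(2r)$. If there are any, their number is thus at most
\[1+(2r+1)\ln(rJ^2/200)\le3r\ln(rJ^2).\]

There are at most $\log_2(2J)$ scales, and $\sum_s2^s<4J$. The total number of tight calls of types (i)--(iii) is therefore at most
\[r(J-1)+\kappa_1\frac Tr+J+72rJ+3\kappa_2r\log_2(2J)\ln(rJ^2).\]
This is less than the right-hand side of \eqref{eq:cond}. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:rates}}\label{app:cor}
Let $r=\lceil3T/M\rceil\le4T/M$ and $J=\lfloor M/(222r)\rfloor$. If $J\ge1$, the first two terms in \eqref{eq:cond} are each at most $M/3$. Moreover $J(J+1)\ge\frac12(M/(222r))^2$, so
\[\Delta_J=O(LR^2r/M^2)=O(LR^2T/M^3).\]

(a) If $J\ge1$, then $M^2\ge666T$, so $T/M^3\le1/M$ and Theorem~\ref{thm:upper} gives the claim. If $J=0$, then $1/M\le888T/M^3$. In that case use $J=1$ and $r=\lfloor M/74\rfloor$ instead, which gives the error $O(LR^2/M)$.

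(b) The hypothesis implies $M^2\ge900T$, so $J\ge1$. Since $J\le T$ and $rJ^2\le T^2$, the third term in \eqref{eq:cond} is at most $35T\ln^2(2T)/M\le M/3$.

(c) Use $J=1$ and $r=\lfloor M/(74+3\ln M)\rfloor$.

If one of the last two choices of $r$ is zero, then $M<100$, and $f(x^0)-f^\star\le LR^2/2$ suffices. \hfill$\square$

\subsection{Smoothing}
For a finite convex function $h$, let
\[(\env h)(y)=\min_w~h(w)+\tfrac L2\|w-y\|^2.\]
We call the minimizer $w$ the \emph{proximal point} of $h$ at $y$. We use the following standard facts \cite{moreau}. The function $\env h$ is convex and $L$-smooth, and it has the same minimizers and minimum value as $h$. We have $L(y-w)\in\partial h(w)$. If $h$ is $G$-Lipschitz, then $\env h\ge h-G^2/(2L)$.

\begin{lemma}\label{lem:env}
Let $h\le\bar h$ be finite convex functions, and let $w$ be the proximal point of $h$ at $y$. The tangent of $\env h$ at $y$ lies below $\env\bar h$. If $\bar h(w)=h(w)$, it touches $\env\bar h$ at $y$.
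\end{lemma}
\begin{proof}
We have $\env h\le\env\bar h$. If $\bar h(w)=h(w)$, then also $(\env\bar h)(y)\le\bar h(w)+\frac L2\|w-y\|^2=(\env h)(y)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\emph{Step 1: the function.} Take $x^0=0$ and set
\begin{gather*}
N=\min\{T,8M\},\quad r=\min\{\lfloor T/N\rfloor,M\},\quad\Lambda=N/r,\\
\eta=\frac{LR}{1728\Lambda\sqrt{N+2}},\quad b=\frac{8\eta^2}L,\quad\varepsilon=\frac{\eta R}{2\sqrt{N+2}}.
\end{gather*}
Then $r\ge1$, $Nr\le T$, $\Lambda\ge1$, $b\le\eta R$ and $54b\Lambda=\varepsilon/2$.

Draw a uniformly random orthonormal system $u_1,\dots,u_{N+2}$. Independently, draw independent $\sigma_1,\dots,\sigma_N\in\{0,1\}$ with $\Pr(\sigma_i=1)=1/r$. Let $a_1=0$, $a_{i+1}=a_i+13b\sigma_i$ for $i\le N$, and $a_{N+2}=a_{N+1}$. With $\xi_i(x)=\eta\langle u_i,x\rangle$ and $\xi_0=0$, define
\begin{align*}
p_0(x)&=\max\{-\varepsilon,\ 2\eta\|x\|-3\eta R\},\\
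p_i(x)&=\xi_i(x)-\tfrac12\xi_{i-1}(x)-a_i,\quad1\le i\le N+2.
\end{align*}
Let $h_j=\max_{0\le i\le j}p_i$, $f_j=\env h_j$ and $f=f_{N+2}$.

We have $h_{N+2}\ge-\varepsilon$, with equality at $x^\star=-R(N+2)^{-1/2}\sum_iu_i$. So Assumption~\ref{asm:prob} holds, and $f^\star=-\varepsilon$ is not random.

For $\tau>0$ and $j\ge1$,
\begin{equation}\label{eq:chain}
\xi_j(y)\ge-\tau\ \Longrightarrow\ h_j(y)\ge-\tau-a_j.
\end{equation}
Otherwise $\xi_i(y)-\frac12\xi_{i-1}(y)<-\tau$ for all $1\le i\le j$, and induction gives $\xi_j(y)<-\tau$.

Every $p_i$ is $2\eta$-Lipschitz. So the proximal point of $h_j$ lies within $2\eta/L$ of $y$, and $p_i-h_j$ changes by at most $b$ between the two points. By Lemma~\ref{lem:env}, the tangent of $f_j$ at $y$ is always valid, and it is tight if
\begin{equation}\label{eq:margin}
p_i(y)\le h_j(y)-b\quad\text{for all }i>j.
\end{equation}
If $\|y\|>8R$, then $p_0(y)-p_i(y)\ge\eta\|y\|/2-3\eta R\ge b$ for $i\ge1$, so \eqref{eq:margin} holds for every $j$.

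\emph{Step 2: the schedule.} Split the first $Nr$ calls into $N$ phases of length $r$. In phase $j$, a query $y$ is a \emph{probe} if $\xi_j(y)\le-7b$. Queries before the first probe of the phase receive the tangent of $f_j$. The first probe receives the tangent of $f_{j+1}$. The rest of the phase, and all calls after phase $N$, receive the constant $-\varepsilon$. All these answers are valid. We first analyze this schedule, and enforce Assumption~\ref{asm:oracle}(c) in Step 5.

Let $\mathcal F_j$ be generated by the method's random seed, $u_1,\dots,u_j$ and $\sigma_1,\dots,\sigma_{j-1}$. Consider the $r$ queries that the method would make in phase $j$ if each received the tangent of $f_j$. They are $\mathcal F_j$-measurable, and they agree with the actual queries up to and including the first probe. In particular, the event $B_j$ that phase $j$ has no probe belongs to $\mathcal F_j$. The output $\hat x$ is $\mathcal F_{N+1}$-measurable.

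Let $\mathcal G$ be the event that both of the following hold:
\begin{itemize}
\item for every phase $j$ and each of these $r$ queries $y$ with $\|y\|\le8R$, we have $|\xi_i(y)|\le b$ for all $i>j$;
\item if $\|\hat x\|\le8R$, then $|\xi_{N+2}(\hat x)|\le b$.
\end{itemize}
Given $\mathcal F_j$, each $u_i$ with $i>j$ is uniform on the unit sphere of a subspace of dimension at least $n-N-1$. A uniform unit vector $u$ in dimension $d$ satisfies $\Pr(|\langle u,y\rangle|>\tau\|y\|)\le2e^{-d\tau^2/2}$ \cite[Lemma~2.2]{ball}. Apply this with $\tau=b/(8\eta R)=\eta/(LR)$, for which $\tau^{-2}=O(M^3)$. There are at most $81M^3$ conditions, so $\Pr(\mathcal G)\ge11/12$ if $C$ is large enough.

\emph{Step 3: tight answers.} Suppose $\mathcal G$ holds. Tangents given at points with $\|y\|>8R$ are tight by Step 1, so let $\|y\|\le8R$.

If $y$ is the first probe of phase $j$, then
\[p_{j+1}(y)\ge\tfrac52b-a_{j+1},\quad p_i(y)\le\tfrac32b-a_{j+1}\ \ (i\ge j+2).\]
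So \eqref{eq:margin} holds with index $j+1$, and the answer is tight.

Now suppose phase $j$ has no probe and $\sigma_j=1$. For each of its queries, \eqref{eq:chain} gives $h_j(y)\ge-7b-a_j$, whereas
\[p_i(y)\le\tfrac92b-a_{j+1}=-\tfrac{17}2b-a_j\quad(i>j).\]
So all $r$ answers are tight.

Let $Y_j=r\sigma_j$ on $B_j$, and $Y_j=1$ otherwise. On $\mathcal G$, the number of tight answers is at least $\sum_jY_j$. If $r=1$, this sum equals $N\ge M$. If $r\ge2$, then $N=8M$. The variable $Y_j$ is $\mathcal F_{j+1}$-measurable, and given $\mathcal F_j$ it has mean $1$ and variance at most $r$. The sum thus has mean $8M$ and variance at most $Nr\le8M^2$. By Chebyshev's inequality,
\[\Pr\Big(\sum\nolimits_jY_j<M\Big)\le8/49<1/6.\]

\emph{Step 4: the output.} By Markov's inequality, $\sum_j\sigma_j\le4\Lambda$ with probability at least $3/4$. So, with probability at least $1/2$, this event, $\mathcal G$ and $\sum_jY_j\ge M$ all hold. Suppose they do.

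Then $a_{N+2}\le52b\Lambda$. If $\|\hat x\|\le8R$, then \eqref{eq:chain} gives $h_{N+2}(\hat x)\ge-b-52b\Lambda$. Otherwise $h_{N+2}(\hat x)\ge0$. Since $f\ge h_{N+2}-b/4$, in both cases
\[f(\hat x)-f^\star\ge\varepsilon-54b\Lambda=\frac{LR^2}{6912\,\Lambda(N+2)}.\]
As $r\ge\min\{T/(2N),M\}$ and $N\le8M$,
\[\Lambda(N+2)\le3N^2/r\le3\max\{1024M^3/T,\ 64M\}.\]
This is the claimed error bound.

\emph{Step 5: an admissible oracle.} The actual oracle follows the schedule until the next scheduled answer would make it impossible to reach $M$ tight answers. From then on it returns tangents of $f$. It therefore satisfies Assumption~\ref{asm:oracle} in every run. On the event of Step 4 it never leaves the schedule. Finally, by averaging, some fixed $(u,\sigma)$ yields the bound with probability at least $1/2$ over the method's seed. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:log}}\label{app:log}
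Let $K=\lceil2M/\ln(2M)\rceil$. Then $K\le4M/\ln(2M)$ and $K\ge\sqrt{2M}$, so
\begin{equation}\label{eq:harm}
\sum_{m=1}^K\lceil K/m\rceil\ge K\ln(K+1)\ge M.
\end{equation}
By rescaling, we may take $x^0=0$, $R=1$ and $L=5184K$. It suffices to force an error of $1/2$. A \emph{fresh} vector is a unit vector orthogonal to all queries made so far and to all earlier fresh vectors.

\emph{Step 1: the oracle.} The oracle maintains the maximum $h$ of a growing list of affine functions and works through stages $m=K,K-1,\dots,1$. On entering stage $m$, it chooses a fresh $v_m$, sets $\omega_m(x)=\langle v_m,x\rangle$, and adds
\[q_m=-4m+3-6\omega_m.\]
During the stage it adds, one at a time, the functions
\[p_{m,i}=\xi_{m,i}-\tfrac12\xi_{m,i-1}+m(40\omega_m-6)\]
for $1\le i\le\lceil K/m\rceil$. Here $\xi_{m,0}\equiv-4m$, and $\xi_{m,i}(x)=\sqrt{Lm}\,\langle u_{m,i},x\rangle$ with $u_{m,i}$ fresh.

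When $i\ge0$ of these have been added, a query $y$ is a \emph{probe} if
\[\omega_m(y)\ge1/4\quad\text{and}\quad\xi_{m,i}(y)\le-4m.\]
At a probe, the oracle adds $p_{m,i+1}$ before answering. Every query receives the tangent of the current $\env h$. Once all functions of a stage have been added and the probe has been answered, the next stage begins, unless the process stops.

The process stops after $M$ probes in total or after $M$ consecutive non-probes. This takes at most $M^2\le T$ calls, and by \eqref{eq:harm} the stages do not run out. All remaining calls receive a copy of the first answer. This determines $\hat x$.

\emph{Step 2: the function.} Let $\bar m$ be the last stage entered. Choose a unit vector $v$ orthogonal to the queries up to the stop, to the at most $2M$ fresh vectors, and to $\hat x$. The assumption on $n$ permits all these choices. With the final $h$, define $f=\env\bar h$, where
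\[\bar h(x)=\max\{h(x),\ -4\bar m,\ -4\bar m+1+2\langle v,x\rangle\}.\]
All answers are valid by Lemma~\ref{lem:env}. Consider
\[x^\star=\tfrac12v_{\bar m}-\tfrac12v-36\sqrt{\bar m/L}\sum\nolimits_iu_{\bar m,i}.\]
Since $\lceil K/\bar m\rceil\le2K/\bar m$, we have $\|x^\star\|^2\le\frac12+2592K/L=1$. At $x^\star$:
\begin{itemize}
\item $q_{\bar m}$ and the last term of $\bar h$ equal $-4\bar m$;
\item $p_{\bar m,i}\le-18\bar m+14\bar m=-4\bar m$;
\item the functions of a stage $m>\bar m$ are at most $-4m+3<-4\bar m$.
\end{itemize}
Hence $x^\star$ minimizes $f$, and $f^\star=-4\bar m$. On the other hand, $f$ dominates the envelope of the last term of $\bar h$. As $\langle v,\hat x\rangle=0$,
\[f(\hat x)\ge-4\bar m+1-2/L\ge f^\star+\tfrac12.\]

\emph{Step 3: at least $M$ answers are tight.} Let $y$ be a query of stage $m$, and let $w$ be the proximal point at $y$ of the function $h$ used to answer it. Then $L(y-w)$ is a convex combination of the slopes in $h$. Consequently, for the coordinates present in $h$,
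\begin{equation}\label{eq:pert}
\begin{split}
|\xi_{m,i}(w)-\xi_{m,i}(y)|&\le m,\\
|\omega_m(w)-\omega_m(y)|&\le40K/L<1/100.
\end{split}
\end{equation}
Moreover, $w$ is orthogonal to $v$ and to every later fresh vector.

Suppose first that $y$ is a probe at which $p_{m,i+1}$ is added. Put $A=m(40\omega_m(w)-6)$. By \eqref{eq:pert}, we have $A\ge2m$, $\xi_{m,i}(w)\le-3m$ and $\xi_{m,i+1}(w)\ge-m$. Thus
\[h(w)\ge p_{m,i+1}(w)\ge m/2+A>0.\]
At $w$, every later function of stage $m$ is at most $m/2+A$. The functions of later stages and the two extra terms of $\bar h$ are negative there. So $\bar h(w)=h(w)$, and every probe is answered tightly by Lemma~\ref{lem:env}. This settles the case of $M$ probes.

Otherwise the process ends with $M$ consecutive non-probes, all in stage $m=\bar m$ and all answered with the final $h$. Let $y$ be one of them, and let $i$ be the number of functions $p_{m,\cdot}$ in $h$.

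If $\omega_m(y)<1/4$, then $\omega_m(w)\le1/3$, and so $q_m(w)\ge-4m+1$.

If not, then $\xi_{m,i}(y)>-4m$. Hence $i\ge1$, $\xi_{m,i}(w)>-5m$ and $\omega_m(w)\ge1/5$. Since $\xi_{m,0}<0$, the induction used for \eqref{eq:chain} gives an index $1\le i'\le i$ with $\xi_{m,i'}(w)-\frac12\xi_{m,i'-1}(w)>-5m$. Therefore
\[p_{m,i'}(w)\ge-5m+2m\ge-4m+1.\]

In both cases $h(w)\ge-4\bar m+1$, so $\bar h(w)=h(w)$. By Lemma~\ref{lem:env}, all $M$ of these answers are tight. \hfill$\square$

\end{appendix}

\end{document}
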